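\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{Remark}{Remark}[section]

\newcommand{\op}{\mathrm{op}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\T}{\mathcal T}
\newcommand{\one}{\mathbf 1}
\newcommand{\bPhi}{\overline\Phi}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Acc}{Acc}

\title{Graph Memory under Edge Noise:\\ The Exact Recall Capacity of Spectral Associative Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

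\begin{document}
\maketitle

\begin{abstract}
Graph-DAM is an associative memory that compares graphs through the operator norm of their Laplacians. It is known to store $e^{cn}$ random graphs on $n$ nodes, and it has been tested on queries with $20\%$ of their edges deleted. For random graphs, such queries lie far outside the basins covered by the storage theorem. We determine how many random graphs can be recalled from queries with independent edge noise, and find that the capacity is no longer exponential. It is governed by one number $\alpha\in(0,1)$, twice the covariance of a true and an observed edge weight divided by the sum of their variances. A typical query is recalled until $\log N$ reaches order $(n/\sqrt{\log n})^{\alpha}$, and on that scale the accuracy converges to an explicit Weibull curve. Recall of all $N$ queries fails already at the polynomial load $n^{\alpha/(1-\alpha)+o(1)}$, where the number of errors is asymptotically Poisson. For uniform weights and $20\%$ deletion, the two exponents are $40/57$ and $40/17$. The proofs rest on sharp lower-tail asymptotics for the largest eigenvalue of a random Laplacian, which extend its recently proved Gumbel law to probabilities as small as $\exp(-n^{1-\varepsilon})$.
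\end{abstract}

\section{Introduction}

An associative memory is meant to return a stored pattern when it is shown a damaged copy \citep{hopfield}. Dense associative memories (DAMs) do this for very large collections of vectors \citep{krotov,ramsauer}. With exponential interactions, the number of patterns can be exponential in the dimension even if a constant fraction of the query's coordinates is corrupted at random \citep{demircigil}. Moderate noise changes only the constant in the exponent \citep{lucibello}.

\citet{shi} recently introduced a DAM for graphs. Graph-DAM scores each memory by the largest discrepancy between its Dirichlet energy and that of the query. This is the operator norm of the difference of the two Laplacians. Shi proves that $e^{cn}$ random weighted graphs on $n$ nodes are stored, with basins of radius of order $\sqrt n$, and reports accurate retrieval after $20\%$ of the edges are removed. The theorem and the experiments concern different regimes: deleting a fixed fraction of the edges of these random graphs moves the Laplacian by order $n$. We therefore ask:
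\[
\begin{gathered}
\textit{How many graphs can Graph-DAM recall}\\
\textit{when a constant fraction of the query's edges is corrupted?}
\end{gathered}
\]

The answer differs from the vector case because the extreme eigenvalues of a random Laplacian follow its extreme degrees. A wrong memory can beat the right one without resembling the query edge by edge. It only needs to avoid large degree discrepancies, and this has probability $\exp(-n^{\alpha+o(1)})$ with $\alpha<1$. Our contributions are as follows.
\begin{itemize}
\item We find the limiting accuracy curve, with all constants, for bounded independent edge noise with $0<\alpha<1$ (Theorem~\ref{thm:typical}). The capacity is a stretched exponential, and no choice of temperature improves it.
\item We find the exact asymptotics of the error probability below this capacity. They show that the capacity for error-free recall is polynomial (Theorem~\ref{thm:all}).
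\item For edge deletion in Shi's random model, we prove that iteration does not correct the errors (Theorem~\ref{thm:iterate}). At the exponential loads of the storage theorem, a typical corrupted query settles at a wrong graph.
\item We prove sharp tail asymptotics for the largest eigenvalue of a random Laplacian with bounded entries (Theorem~\ref{thm:tail}). They reach far below the fluctuation window treated by \citet{clo1,clo2}.
\end{itemize}

\textbf{Notations.} We write $[n]=\{1,\ldots,n\}$ and $\one$ for the all-ones vector. The operator and Frobenius norms are $\|\cdot\|_{\op}$ and $\|\cdot\|_{\F}$. The standard normal distribution function is $\Phi$, and $\bPhi=1-\Phi$. Limits are taken as $n\to\infty$, and $x_n\sim y_n$ means $x_n/y_n\to1$. Positive constants $c,C$ do not depend on $n$ and may change from line to line.

\section{Graph-DAM with Noisy Queries}

\subsection{The retrieval operator}
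For a symmetric $n\times n$ matrix $W$ with zero diagonal, let $D_u(W)=\sum_vW_{uv}$ and $L(W)=\operatorname{diag}(D_u(W))-W$. The Dirichlet energy of a signal $f$ is $f^\top L(W)f$. Given memories $W_1,\ldots,W_N$ with Laplacians $L_j=L(W_j)$, Graph-DAM updates a Laplacian $L$ by
\[
\T(L)=\sum_{j=1}^Nw_j(L)L_j,\qquad
w_j(L)=\frac{\exp\{-\beta\|L-L_j\|_{\op}^2\}}{\sum_{k=1}^N\exp\{-\beta\|L-L_k\|_{\op}^2\}}.
\]
Both $N$ and $\beta$ may depend on $n$. Unless stated otherwise, we assume only that $\beta\ge\beta_0$ for some fixed $\beta_0>0$.

\subsection{Edge noise}
Fix a pair $(\omega,\chi)$ of bounded real random variables with $\omega\in[0,1]$. They represent the true and the observed weight of an edge. Each memory $W_i$ comes with one query $Q_i$, and the pairs $(W_{i,uv},Q_{i,uv})$, for $i\in[N]$ and $u<v$, are independent copies of $(\omega,\chi)$. The main example is \emph{deletion at rate $p\in(0,1)$}, in which $\chi$ is $\omega$ times an independent Bernoulli$(1-p)$ variable. Put
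\[
\sigma^2=\Var\omega,\quad \tau^2=\Var\chi,\quad \nu^2=\sigma^2+\tau^2,\quad
\kappa=\Cov(\omega,\chi),\quad b=\E\omega-\E\chi,
\]
and define
\begin{equation}\label{eq:alpha}
\alpha=\frac{2\kappa}{\sigma^2+\tau^2},\qquad
\theta=1-\alpha=\frac{\Var(\omega-\chi)}{\nu^2}.
\end{equation}
We assume throughout that $0<\alpha<1$. This says that the query is positively correlated with its memory and that $\omega-\chi$ is not constant. When $b=0$, $\alpha$ is the concordance coefficient of \citet{lin}. Finally, let
\[
s=\begin{cases}1,&b\neq0,\\2,&b=0,\end{cases}
\qquad\qquad z_n=\frac{s\,e\,n}{\sqrt{4\pi\log n}}.
\]
The number $s$ counts the ends of the spectrum that compete for the operator norm.

\subsection{The origin of the exponent}
The following heuristic guides the proofs. After subtracting $|b|n$ and dividing by $\nu\sqrt n$, the distance from a query to a memory is close to the largest of $n$ nearly Gaussian degree discrepancies. These have variance $\theta$ for the right memory and variance $1$ for a wrong one. The right memory thus scores about $\sqrt{2\theta\log n}$. A wrong memory has about $n^{1-\theta}=n^\alpha$ discrepancies above that level on average, so it has none with probability about $\exp(-n^\alpha)$.

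\section{Recall Guarantees and Their Limits}
All proofs are in Appendix~\ref{app:proofs}.

\subsection{Recall capacity}
\begin{Definition}[Recall]
The query $Q_i$ is recalled if $w_i(L(Q_i))>1/2$. The accuracy $\Acc(N)$ is the probability that $Q_1$ is recalled.
\end{Definition}

\begin{Theorem}[Stretched-exponential capacity]\label{thm:typical}
Let $a_n=z_n^{\alpha}/\sqrt{\theta}$. If $(\log N)/a_n\to x\in[0,\infty]$, then
\[
\Acc(N)\longrightarrow\exp\big(-x^{1/\theta}\big).
\]
Moreover, $\limsup\Acc(N)\le\exp(-x^{1/\theta})$ for every positive sequence $\beta$.
\end{Theorem}

\begin{Remark}
The accuracy tends to zero at every exponential load $N=e^{cn}$, however small the fixed noise level is. There is no sharp threshold in $\log N$, because the Gumbel fluctuation of the distance to the right memory changes the tolerable value of $\log N$ by a random factor of order one. For $\beta\ge\beta_0$, the proof gives the same limit if $1/2$ in the definition is replaced by any number in $(0,1)$.
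\end{Remark}

\subsection{Error-free recall}
Well below the capacity, errors come from queries with one unusually damaged node. The next condition says that such damage moves the query away from its own memory faster than from the others:
\begin{equation}\label{eq:cond}
|\tau^2-\kappa|<\Var(\omega-\chi).
\end{equation}
It holds for deletion at every rate (Section~\ref{sec:examples}). Define
\begin{equation}\label{eq:Lambda}
\Lambda=\sqrt\theta\,(\log N)^{1/\theta}\left(\frac{\sqrt{4\pi\log(n/\log N)}}{s\,e\,n}\right)^{\alpha/\theta},
\qquad
N_n=\frac{z_n^{\alpha/\theta}}{\sqrt\theta\,\big(\frac{\alpha}{\theta}\log n\big)^{1/\theta}}.
\end{equation}

\begin{Theorem}[Polynomial error-free capacity]\label{thm:all}
Assume \eqref{eq:cond}.
\begin{enumerate}
\item If $N\to\infty$ and $\log N=o(a_n)$, then $1-\Acc(N)\sim\Lambda$.
\item If $N/N_n\to x\in[0,\infty]$, then the probability that all $N$ queries are recalled tends to $e^{-x}$. For $0<x<\infty$, the number of queries that are not recalled converges in distribution to a Poisson variable with mean $x$.
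\end{enumerate}
\end{Theorem}

\begin{Remark}
In the classical Hopfield network, asking for all memories in place of most memories costs a factor of two in capacity \citep{mceliece}. Here it reduces a stretched exponential to a polynomial.
\end{Remark}

\subsection{Iterated retrieval}
Recall was defined by the first update. For deletion with uniform weights, and more generally in the following setting, that update decides the whole trajectory.

\begin{Theorem}[Iteration does not correct errors]\label{thm:iterate}
Suppose that $b\ne0$, that $\omega$ has a log-concave density, and that $2\le N\le\exp(\beta_0\sigma^2n/4)$. With probability tending to one, there is an index $J$ with $w_J(L(Q_1))>1/2$,
\[
\sup_{k\ge1}\|\T^k(L(Q_1))-L_J\|_{\op}\le e^{-n^{1/4}},
\qquad\text{and}\qquad
\min_{j\ne J}\|L_j-L_J\|_{\op}\ge\sigma\sqrt n .
\]
\end{Theorem}

\begin{Remark}
For uniform weights the condition on $N$ reads $\log N\le\beta_0n/48$. It covers the range $N\le e^{c_{\rm sep}n}$, $\beta>48c_{\rm sep}$ of \citet[Theorem 3.1]{shi}. At those exponential loads, Theorem~\ref{thm:typical} gives $\P(J=1)\to0$. This is consistent with the storage theorem, since the query starts outside its basins.
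\end{Remark}

\subsection{Tails of the largest Laplacian eigenvalue}
The main step is to estimate the probability that a random Laplacian has an unusually small norm. The capacity theorems need this estimate conditionally on the query. Its unconditional form is the following.

\begin{Theorem}[Sharp spectral tails]\label{thm:tail}
Let $\xi$ be bounded, with mean $0$ and variance $1$. Let $X$ be symmetric with zero diagonal and with independent copies of $\xi/\sqrt n$ above the diagonal. For fixed $\varepsilon\in(0,1)$, uniformly in $\varepsilon\sqrt{\log n}\le t\le\varepsilon^{-1}\sqrt{\log n}$,
\[
-\log\P\big(\lambda_{\max}(L(X))\le t\big)\sim e\,n\bPhi(t),\qquad
-\log\P\big(\|L(X)\|_{\op}\le t\big)\sim 2e\,n\bPhi(t).
\]
\end{Theorem}

In the window $n\bPhi(t)\asymp1$, the first formula is the Gumbel law of \citet{clo2}, who allow sub-Gaussian entries. Theorem~\ref{thm:tail} shows that the same formula governs the lower tail down to probability $\exp(-n^{1-\varepsilon})$, and the upper tail at every polynomial scale.

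\section{Examples and Euclidean Baselines}\label{sec:examples}

\subsection{Deletion and resampling}
Let $\mu=\E\omega$ and $q=1-p$. For deletion at rate $p$, we have $b=p\mu$, $\kappa=q\sigma^2$ and $\tau^2=q\sigma^2+pq\mu^2$. Hence
\[
\alpha=\frac{2q\sigma^2}{(1+q)\sigma^2+pq\mu^2},
\]
and \eqref{eq:cond} reads $pq\mu^2<p\sigma^2+pq\mu^2$. If each weight is instead replaced by a fresh copy with probability $p$, then $b=0$, $\alpha=q$, and \eqref{eq:cond} again holds. So the loss of capacity also occurs for unbiased noise. At $p=0.2$ the capacities are as follows.
\begin{center}
\begin{tabular}{llll}
\toprule
Memories & Noise & Typical query & All queries\\
\midrule
Uniform weights & deletion & $\exp(n^{40/57+o(1)})$ & $n^{40/17+o(1)}$\\
$G(n,1/2)$ & deletion & $\exp(n^{40/49+o(1)})$ & $n^{40/9+o(1)}$\\
Any nonconstant weights & resampling & $\exp(n^{4/5+o(1)})$ & $n^{4+o(1)}$\\
\bottomrule
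\end{tabular}
\end{center}

One might rescale the query or impute its missing edges before retrieval. Any such entrywise rule replaces $\chi$ by a bounded function $g(\chi)$. By the Cauchy--Schwarz and AM--GM inequalities, the largest resulting value of \eqref{eq:alpha} is $\alpha^*=\sigma^{-1}(\Var\E[\omega\mid\chi])^{1/2}$. It is attained by $g(\chi)=\E[\omega\mid\chi]/\alpha^*$. For deletion with uniform weights, $\alpha^*=\sqrt{1-p}$, which is still below one.

\subsection{Two Euclidean memories}
The baseline Eu-DAM of \citet{shi} uses weights proportional to $\exp\{\beta\langle L(Q),L_j\rangle_{\F}\}$. We also consider the \emph{edgewise memory}, with weights proportional to $\exp\{-\beta\|Q-W_j\|_{\F}^2\}$. Recall is defined as before.

\begin{Proposition}[Baselines]\label{prop:base}
Under deletion, the accuracy of Eu-DAM with $N$ fixed tends to $\E\,\Phi(Z+\sqrt2\sigma/\mu)^{N-1}$, where $Z$ is standard normal. It therefore tends to zero whenever $N\to\infty$. For every noise law considered here, there is $c>0$ such that the edgewise memory recalls all queries with probability tending to one when $N\le e^{cn^2}$.
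\end{Proposition}

Thus Graph-DAM does outperform Eu-DAM, in agreement with Shi's experiments, but the queries contain far more information than it uses. The edgewise score also has a Dirichlet interpretation. For $f$ uniform on $\{\pm1\}^n$, the variance of $f^\top(L(Q)-L_j)f$ is $2\|Q-W_j\|_{\F}^2$. Replacing the worst signal by the variance over random signals raises the error-free capacity from a polynomial to $e^{cn^2}$.

\section{Conclusion and Limitations}
Under independent edge noise, Graph-DAM has a stretched-exponential capacity for typical recall and, under \eqref{eq:cond}, a polynomial capacity for error-free recall. Both are determined by the first two moments of the edge law. The results are asymptotic, and we have not run simulations to assess them at moderate $n$. They concern dense homogeneous random graphs at a fixed noise level, with edges corrupted independently. Block models, sparse graphs and vanishing noise are not covered. Theorem~\ref{thm:iterate} needs biased noise and a log-concave density, so in the other cases our results describe the first update only.

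\appendix

\section{Related Work}

\paragraph{Capacity of associative memories.}
\citet{mceliece} distinguish recovery of most patterns from recovery of all patterns. \citet{demircigil} prove exponential capacity under random bit errors. \citet{lucibello} compute exponential thresholds by treating the wrong memories as a random energy model, and we use the same conditional independence of the competitors. \citet{millidge} compare similarity functions for associative memories empirically. The model studied here is due to \citet{shi}, whose separation argument we reuse in the last step of Theorem~\ref{thm:iterate}. We know of no earlier capacity result for this model under edge noise of constant strength.

\paragraph{Extreme eigenvalues of random Laplacians.}
\citet{ding} study the first-order growth of the largest eigenvalue, and \citet{bandeira} shows in wide generality that it is comparable to the largest diagonal entry. \citet{clo1,clo2} prove Gumbel fluctuations by resolvent methods. They discovered the shift between the largest eigenvalue and the largest diagonal entry, which is the source of our factor $e$. We need this shift to hold outside an event of probability $\exp(-n^{1-o(1)})$, and obtain that from a two-block comparison. \citet{hazra} prove large deviation principles for deviations of order $n$ in Erd\H{o}s--R\'enyi Laplacians. Our deviations have order $\sqrt{n\log n}$.

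\paragraph{Lower tails of the maximum degree.}
For Erd\H{o}s--R\'enyi graphs, the probability that all degrees are small was studied by \citet{riordan} and, very precisely for $G(n,1/2)$, by \citet{mww}. Lemma~\ref{lem:decouple} is an estimate of this type for general bounded weights and node-dependent thresholds. It adds one constraint at a time, as in the proof of Janson's inequality by \citet{boppana}. Since every two degrees are dependent, we first smooth the constraints.

\section{Proofs}\label{app:proofs}
The proofs of Theorems~\ref{thm:typical} and~\ref{thm:all} have three steps.
\begin{itemize}
\item We express the operator norm through the largest degree discrepancy, outside an event small enough for a union bound over all memories.
\item We show that the degree constraints are almost independent far into the lower tail.
\item We deduce that the best wrong memory has an almost deterministic score, and compare the right memory with it.
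\end{itemize}

\subsection{Conventions and standard tools}
Write $\ell=\log n$. An event is \emph{overwhelming} if it fails with probability at most $\exp(-n^{1-o(1)})$. A quantity is \emph{negligible} if it is $O(n^{-k})$ for every $k$. Replacing $(\omega,\chi)$ by $(1-\omega,1-\chi)$ changes the sign of every difference of Laplacians, so we assume $b\ge0$. Put
\[
|x|_*=\begin{cases}\max(x,0),&s=1,\\|x|,&s=2,\end{cases}\qquad\qquad m(t)=sn\bPhi(t).
\]
A \emph{noise matrix of variance $\varsigma^2>0$} is a symmetric matrix $X$ with zero diagonal whose upper entries are independent copies of $\xi/\sqrt n$, for a fixed bounded centered $\xi$ of variance $\varsigma^2$. We write $D_u=D_u(X)$ and $M(X)=\max_u|D_u|_*$. Let $\lambda_*(X)$ be $\lambda_{\max}(L(X))$ if $s=1$, and $\|L(X)\|_{\op}$ if $s=2$.

We use the inequalities of Hoeffding and Bernstein, and the standard net bound \citep{vershynin}: the unit sphere of $\mathbb R^k$ has a subset $\mathcal N$ of size at most $9^k$ such that $\|A\|_{\op}\le2\max_{f\in\mathcal N}|f^\top Af|$ for all symmetric $A$. Mills' estimates are $\bPhi(t)\asymp e^{-t^2/2}/(1+t)$ for $t\ge0$ and $\bPhi(t)\sim e^{-t^2/2}/(\sqrt{2\pi}t)$ as $t\to\infty$. Cram\'er's moderate deviation theorem \citep[Chapter VIII]{petrov} gives, uniformly in $0\le t\le2\ell$,
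\begin{equation}\label{eq:cramer}
\P(\pm D_u>t)\sim\bPhi(t/\varsigma),\qquad\text{hence}\qquad n\P(|D_u|_*>t)\sim m(t/\varsigma).
\end{equation}

Suppose that the edges carry independent variables and that $f_u\ge0$ depends only on the edges at $u$. Since each edge has two ends, the inequality of \citet{finner} gives $\E\prod_uf_u\le\prod_u(\E f_u^2)^{1/2}$. Applied to indicators, it yields, for large $n$,
\begin{equation}\label{eq:finner}
\P(M(X)\le t)\le\exp\{-m(t/\varsigma)/3\},\qquad0\le t\le2\ell.
\end{equation}
Taking $f_u=e^{\zeta g_u}$ with $g_u$ bounded and expanding to second order at $\zeta=0$ yields
\begin{equation}\label{eq:var}
\Var\sum_ug_u\le2\sum_u\Var g_u.
\end{equation}

\subsection{From eigenvalues to degrees}

\begin{Lemma}\label{lem:spectral}
Let $X$ be a noise matrix of variance $\varsigma^2$, and let $M=M(X)$. The following hold on an overwhelming event.
\begin{enumerate}
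\item[(a)] At most $n/\ell^{12}$ nodes have $|D_u|>\ell^{1/4}$.
\item[(b)] $\|X\|_{\op}\le C$, $M\ge\ell^{1/3}$, and $|\lambda_*(X)-M|\le C$.
\item[(c)] If $M\le\ell$, then $\lambda_*(X)^2=M^2+2\varsigma^2+O(\ell^{-1/12})$.
\end{enumerate}
\end{Lemma}

\begin{proof}
(a) Let $k=\lfloor n/\ell^{12}\rfloor$, and let $\epsilon\in\{0,\pm1\}^n$ have $k$ nonzero entries. Then $\sum_u\epsilon_uD_u=\sum_{u<v}(\epsilon_u+\epsilon_v)X_{uv}$ and $\sum_{u<v}(\epsilon_u+\epsilon_v)^2\le2nk$. By Hoeffding's inequality, $\sum_u\epsilon_uD_u>k\ell^{1/4}$ has probability at most $e^{-ck\sqrt\ell}$. There are only $e^{O(k\log\ell)}$ choices of $\epsilon$.

(b) For a fixed unit vector $f$, Hoeffding's inequality gives $\P(|f^\top Xf|>y)\le2e^{-cny^2}$. The net bound then gives $\|X\|_{\op}\le C$ with probability at least $1-e^{-n}$. The bound on $M$ follows from \eqref{eq:finner}, and the last claim from Weyl's inequality.

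(c) Fix a set $S$ of $k$ nodes and a unit vector $f\in\mathbb R^S$. The block $X_{S^cS}$ has independent entries, so $n\|X_{S^cS}f\|^2$ is a sum of $n-k$ independent, uniformly subexponential variables of mean $\varsigma^2$. By the inequalities of Bernstein and Hoeffding,
\[
\big|\|X_{S^cS}f\|^2-\varsigma^2\big|\le\tfrac12\ell^{-2}\quad\text{and}\quad|f^\top X_{SS}f|\le\tfrac12\ell^{-2}
\]
except with probability $4e^{-cn/\ell^4}$. There are $e^{O(k\log\ell)}$ pairs consisting of a set $S$ and a net point. Hence, on an overwhelming event, every $S$ of size $k$ satisfies
\begin{equation}\label{eq:blocks}
\|X_{SS}\|_{\op}\le\ell^{-2},\qquad\|X_{S^cS}^\top X_{S^cS}-\varsigma^2I\|_{\op}\le\ell^{-2}.
\end{equation}
Choose $S$ to contain all the nodes counted in (a). Then $\|L(X)_{S^cS^c}\|_{\op}\le2\ell^{1/4}$.

Suppose that $s=1$. Splitting a unit vector into its parts on $S$ and $S^c$ shows that $\lambda_{\max}(L(X))$ is at most the top eigenvalue of a matrix
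\begin{equation}\label{eq:two}
\begin{pmatrix}a&g\\g&d\end{pmatrix},\qquad a=M+O(\ell^{-2}),\quad g^2=\varsigma^2+O(\ell^{-2}),\quad|d|\le2\ell^{1/4}.
\end{equation}
For a lower bound, take $u\in S$ with $D_u=M$. Compress $L(X)$ to the plane spanned by the $u$th coordinate vector and the $u$th column of $X_{S^cS}$, extended by zero. By \eqref{eq:blocks}, the compression also has the form \eqref{eq:two}. The top eigenvalue of any such matrix satisfies $\lambda=M+O(1)$ and $\lambda=a+g^2/(\lambda-d)$. For $\ell^{1/3}\le M\le\ell$, this gives $\lambda=M+(\varsigma^2+O(\ell^{-1/12}))/M$, and squaring proves (c).

If $s=2$, apply the upper bound to both $X$ and $-X$, and the lower bound to the one that has a row sum equal to $M$.
\end{proof}

\subsection{Decoupling the degrees}

\begin{Lemma}\label{lem:decouple}
Fix $\varepsilon\in(0,1)$ and $C_0>0$. Let $X$ be a noise matrix and let $t\ge\varepsilon\sqrt\ell$. Let $h\in\mathbb R^n$ be deterministic, with $|h_u|>\ell^{1/4}$ for at most $n/\ell^{12}$ nodes. Put $p_u(y)=\P(|D_u-h_u|_*>y)$ and
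\[
\Sigma^-=\sum_up_u(t+1/\ell),\qquad\Sigma^+=-\sum_u\log\big(1-p_u(t-1/\ell)\big).
\]
Suppose that $\Sigma^+\le n^{1-\varepsilon}$ and that $1-p_u(t-1/\ell)\ge n^{-C_0}$ for all $u$. Then, uniformly in $t$ and $h$, and with $\eta_n$ negligible,
\[
(1-o(1))\Sigma^--\eta_n\le-\log\P\Big(\max_u|D_u-h_u|_*\le t\Big)\le(1+o(1))\Sigma^++\eta_n.
\]
\end{Lemma}

\begin{proof}
Fix a smooth nondecreasing $\psi_0$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For $r\in\{t-1/\ell,t\}$ and $B\subseteq[n]$, define
\[
\psi(x)=\ell^2\psi_0\big(\ell(|x|_*-r)\big),\quad\phi_u=e^{-\psi(D_u-h_u)},\quad\Pi_B=\prod_{v\in B}\phi_v,\quad Z_B=\E\Pi_B.
\]
The function $\psi$ is smooth, with $|\psi'|\le C\ell^3$ and $|\psi''|\le C\ell^4$. Also $\E\phi_u\ge1-p_u(t-1/\ell)\ge n^{-C_0}$.

\emph{Step 1: one node.} Let $u\notin B$, and suppose that $Z_B\ge\exp(-3n^{1-\varepsilon})$. We claim that every $F=F(D_u)$ with values in $[0,1]$ satisfies
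\begin{equation}\label{eq:one}
\E[F\Pi_B]/Z_B=(1+O(1/\ell))\,\E F+O(e^{-\ell^3}).
\end{equation}
Let $\mathcal F$ be generated by the edges not at $u$. For $v\ne u$, put $D_v'=D_v-X_{uv}$, and define $\Pi_B'$ with $D'_v$ in place of $D_v$. Then $\Pi'_B$ is $\mathcal F$-measurable, and $\Pi_B=\Pi_B'e^{-R}$ with
\[
R=\sum_{v\in B}\big[\psi(D_v'-h_v+X_{uv})-\psi(D_v'-h_v)\big].
\]
Let $\mathcal G\in\mathcal F$ be the event that at most $2n/\ell^{12}$ nodes $v\ne u$ have $|D'_v-h_v|>r-1$. It is overwhelming by Lemma~\ref{lem:spectral}(a). Only these nodes contribute to $R$. On $\mathcal G$, Taylor's formula therefore gives
\[
R=\sum_{v\in B}\psi'(D_v'-h_v)X_{uv}+O(\ell^{-8}),
\]
and given $\mathcal F$ the sum is centered and sub-Gaussian with variance proxy $O(\ell^{-6})$. It follows that $\P(|R|>1/\ell\mid\mathcal F)\le2e^{-c\ell^4}$ and $\E[e^{-2R}\mid\mathcal F]\le2$ on $\mathcal G$. The variable $F$ is independent of $\mathcal F$. Using Cauchy--Schwarz on the event $|R|>1/\ell$, we get
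\[
\E[F\Pi_B]=\big\{(1+O(1/\ell))\E F+O(e^{-\ell^3})\big\}\,\E[\Pi_B';\mathcal G]+O(\P(\mathcal G^c)).
\]
For large $n$, $\P(\mathcal G^c)\le e^{-\ell^3}Z_B$. The case $F=1$ shows that $\E[\Pi'_B;\mathcal G]=(1+O(1/\ell))Z_B$, and \eqref{eq:one} follows.

\emph{Step 2: all nodes.} Apply \eqref{eq:one} to $F=\phi_u$ if $\E\phi_u\le1/2$, and to $F=1-\phi_u$ otherwise. In both cases,
\[
-\log(Z_{B\cup\{u\}}/Z_B)=(1+O(1/\ell))(-\log\E\phi_u)+O(e^{-\ell^3}).
\]
Since $\sum_u-\log\E\phi_u\le\Sigma^+\le n^{1-\varepsilon}$, induction on $|B|$ shows that the hypothesis of Step 1 holds for every $B$, and that
\begin{equation}\label{eq:Z}
-\log Z_{[n]}=(1+O(1/\ell))\sum_u(-\log\E\phi_u)+O(ne^{-\ell^3}).
\end{equation}

\emph{Step 3: removing the smoothing.} Let $P$ be the probability in the statement. For $r=t$, we have $P\le Z_{[n]}$ and
\[
-\log\E\phi_u\ge1-\E\phi_u\ge(1-e^{-\ell^2})p_u(t+1/\ell).
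\]
With \eqref{eq:Z}, this proves the first inequality. For $r=t-1/\ell$, we have $\phi_u=e^{-\ell^2}$ whenever $|D_u-h_u|_*>t$. By \eqref{eq:one}, $Z_{[n]}\ge\frac12n^{-C_0}Z_{[n]\setminus\{u\}}$. Hence
\[
Z_{[n]}\le P+e^{-\ell^2}\sum_uZ_{[n]\setminus\{u\}}\le P+2n^{1+C_0}e^{-\ell^2}Z_{[n]}.
\]
With \eqref{eq:Z}, this proves the second inequality.
\end{proof}

\subsection{Proof of Theorem \ref{thm:tail}}
\begin{proof}
Let $X$ be a noise matrix of variance $\varsigma^2$, and let $t\asymp\sqrt\ell$. Apply Lemma~\ref{lem:decouple} with $h=0$. By \eqref{eq:cramer}, $\Sigma^\pm\sim m(t/\varsigma)$, and this quantity lies between $n^{-C}$ and $n^{1-c}$. Therefore
\begin{equation}\label{eq:max}
-\log\P(M(X)\le t)\sim m(t/\varsigma).
\end{equation}
Now take $\varsigma=1$. On the event of Lemma~\ref{lem:spectral}, the condition $\lambda_*(X)\le t$ is implied by $M(X)^2\le t^2-2-C\ell^{-1/12}$, and it implies $M(X)^2\le t^2-2+C\ell^{-1/12}$. By \eqref{eq:max} and Mills' estimate, each of these two events has probability $\exp\{-(1+o(1))e\,m(t)\}$. This is at least $\exp(-n^{1-c})$, so the exceptional event changes the logarithm by a negligible amount. The cases $s=1$ and $s=2$ give the two formulas.
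\end{proof}

\subsection{The best wrong memory}
In this subsection, assume that $N\to\infty$ and $\log N\le n^{1-\varepsilon}$ for a fixed $\varepsilon>0$. Let $X^{ij}$ have zero diagonal and entries
\[
X^{ij}_{uv}=\frac{W_{j,uv}-Q_{i,uv}-b}{\nu\sqrt n},\qquad u\ne v.
\]
It is a noise matrix of variance $1$ if $j\ne i$, and of variance $\theta$ if $j=i$. Write
\[
D_u^{ij}=D_u(X^{ij}),\qquad M_{ij}=M(X^{ij}),\qquad M_{i*}=\min_{j\ne i}M_{ij}.
\]
Define $t_N$ by $m(t_N)=\log N$. Then $t_N^2\sim2\log(n/\log N)\asymp\ell$. For fixed $\gamma\in\mathbb R$, let $y_\gamma=(t_N^2+2\gamma)^{1/2}$. Mills' estimate gives $e^{-t_N^2/2}\sim\sqrt{2\pi}\,t_N\log N/(sn)$, and hence
\begin{equation}\label{eq:mills}
m(y_\gamma)\sim e^{-\gamma}\log N,\qquad m(y_\gamma/\sqrt\theta)\sim e^{(\alpha-\gamma)/\theta}\Lambda.
\end{equation}

\begin{Lemma}\label{lem:best}
We have $M_{1*}^2-t_N^2\to0$ in probability, and each moment of $m(M_{1*})/\log N$ is bounded in $n$. Both statements remain true if a fixed set of nodes and a fixed set of wrong memories are removed before $M_{1*}$ is computed.
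\end{Lemma}

\begin{proof}
Fix $\gamma$, put $t=y_\gamma$, and condition on $Q_1$. We have $D_u^{12}=D_u-h_u$, where $D_u$ and $h_u$ are the row sums of the independent noise matrices $(W_2-\E W_2)/(\nu\sqrt n)$ and $(Q_1-\E Q_1)/(\nu\sqrt n)$. We check the hypotheses of Lemma~\ref{lem:decouple}.

With probability $1-o(1)$, the vector $h$ satisfies the counting hypothesis, by Lemma~\ref{lem:spectral}(a), and $\max_u|h_u|\le C\sqrt\ell$. In that case \eqref{eq:cramer} gives, for $t'=t\pm1/\ell$,
\[
1-p_u(t')\ge\P(|D_u-h_u|\le1\mid Q_1)\ge n^{-C_0},
\]
and consequently
\begin{equation}\label{eq:log}
0\le-\log(1-p_u(t'))-p_u(t')\le C\ell\,p_u(t')^2.
\end{equation}
Averaging over $Q_1$ gives $\E\sum_up_u(t')=n\P(|D_1^{12}|_*>t')\sim m(t)$. Similarly,
\begin{align*}
\E\sum_up_u(t')^2&=n\P\big(|D_1^{12}|_*>t',\,|D_1^{13}|_*>t'\big)\\
&\le n\sum_\pm\P\big(\tfrac12|D_1^{12}\pm D_1^{13}|>t'\big)=O(n^{-c}m(t)).
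\end{align*}
The last step uses \eqref{eq:cramer} for the noise matrices $(X^{12}\pm X^{13})/2$, whose variances $(1\pm\tau^2/\nu^2)/2$ are less than one. Each $p_u(t')$ depends only on the edges of $Q_1$ at $u$, and $m(t)\to\infty$. By \eqref{eq:var}, \eqref{eq:log} and the inequalities of Chebyshev and Markov, $\Sigma^\pm/m(t)\to1$ in probability. Lemma~\ref{lem:decouple}, with a smaller $\varepsilon$, and \eqref{eq:mills} now give
\[
\frac{-\log\P(M_{12}\le y_\gamma\mid Q_1)}{\log N}\longrightarrow e^{-\gamma}\quad\text{in probability.}
\]
Given $Q_1$, the variables $M_{12},\ldots,M_{1N}$ are independent and identically distributed. So $\P(M_{1*}\le y_\gamma)$ tends to $1$ for $\gamma>0$ and to $0$ for $\gamma<0$. This is the first statement.

For $x\ge3$, \eqref{eq:finner} and a union bound give $\P(m(M_{1*})\ge x\log N)\le N^{1-x/3}\le2^{1-x/3}$. This proves the moment bound.

The removals replace $(n,N)$ by $(n-O(1),N-O(1))$ and change the normalization by a factor $1+O(1/n)$. They therefore change $t_N^2$ by $o(1)$, and $m$ on $[0,\ell]$ by a factor $1+o(1)$. Neither statement is affected.
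\end{proof}

For $\gamma>0$, define the event
\[
E_i(\gamma)=\{M_{i*}^2+2\gamma<M_{ii}^2\le\ell^2/4\}.
\]

\begin{Lemma}\label{lem:reduce}
Fix $i$ and $\delta\in(0,\alpha)$, and write $w_i=w_i(L(Q_i))$. Outside an event of negligible probability, the following hold for every $\beta>0$:
\[
w_i\le(1+e^{\beta\nu^2\delta n})^{-1}\ \text{ on }E_i(\alpha+\delta),\qquad
1-w_i\le Ne^{-\beta\nu^2\delta n}\ \text{ off }E_i(\alpha-\delta).
\]
\end{Lemma}

\begin{proof}
Since $\log N\le n^{1-\varepsilon}$, we may assume that the conclusions of Lemma~\ref{lem:spectral} hold for $X^{ij}$ for all $j$. By Hoeffding's inequality we may also assume that $M_{ii}\le\ell/2$ and, if $b>0$, that $\|L(X^{ij})\|_{\op}\le b\sqrt n/\nu$ for all $j$. We have
\[
L_j-L(Q_i)=b(nI-\one\one^\top)+\nu\sqrt n\,L(X^{ij}).
\]
Both terms annihilate $\one$, and the first acts as $bn$ on $\one^\perp$. If $b>0$, the sum is positive semidefinite, and the top eigenvalue of $L(X^{ij})$ is positive and hence attained on $\one^\perp$. So, whether or not $b=0$,
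\[
d_{ij}:=\|L_j-L(Q_i)\|_{\op}=bn+\nu\sqrt n\,\lambda_*(X^{ij}).
\]
Let $\Delta_j=\lambda_*(X^{ij})^2-\lambda_*(X^{ii})^2$ for $j\ne i$. Then $d_{ij}^2-d_{ii}^2$ has the sign of $\Delta_j$, and its absolute value is at least $\nu^2n|\Delta_j|$. By Lemma~\ref{lem:spectral}, $\Delta_j\ge\ell$ if $M_{ij}>\ell$, and otherwise
\[
\Delta_j=M_{ij}^2-M_{ii}^2+2\alpha+O(\ell^{-1/12}).
\]
On $E_i(\alpha+\delta)$, some $\Delta_j$ is at most $-\delta$. Off $E_i(\alpha-\delta)$, every $\Delta_j$ is at least $\delta$. The bounds on $w_i$ follow.
\end{proof}

\subsection{Proof of Theorem \ref{thm:typical}}
\begin{proof}
First let $0<x<\infty$. Then $\log(n/\log N)\sim\theta\ell$, and substitution in \eqref{eq:Lambda} gives $\Lambda\to x^{1/\theta}$. By \eqref{eq:max} and \eqref{eq:mills}, for every fixed $\gamma$,
\[
\P(M_{11}\le y_\gamma)\longrightarrow\exp\big\{-e^{(\alpha-\gamma)/\theta}x^{1/\theta}\big\}.
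\]
The limit is continuous in $\gamma$. By Lemma~\ref{lem:best}, $\P(E_1(\gamma)^c)$ has the same limit for $\gamma>0$. Lemma~\ref{lem:reduce} gives
\[
\P(E_1(\alpha-\delta)^c)-o(1)\le\Acc(N)\le\P(E_1(\alpha+\delta)^c)+o(1),
\]
where only the lower bound uses $\beta\ge\beta_0$. Let $\delta\downarrow0$. The cases $x=0$ and $x=\infty$ follow by comparison, since adding memories can only decrease $w_1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:all}}
\begin{proof}
Assume that $N\to\infty$ and $\log N=o(a_n)$. Then $\Lambda\asymp(\log N/a_n)^{1/\theta}\to0$ and $\Lambda\ge n^{-C}$. We show that, for fixed $k\ge1$ and $\gamma>0$,
\begin{equation}\label{eq:joint}
\P\big(E_1(\gamma)\cap\dots\cap E_k(\gamma)\big)\sim\big(e^{(\alpha-\gamma)/\theta}\Lambda\big)^k.
\end{equation}
For $\mathbf u=(u_1,\ldots,u_k)\in[n]^k$, a superscript $\mathbf u$ means that a quantity is computed after deleting these nodes. The deletion changes each remaining row sum by $O(n^{-1/2})$. Let $\mathcal F_{\mathbf u}$ be generated by all memory and query edges that avoid these nodes. Fix $\delta\in(0,\gamma)$.

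\emph{Upper bound.} On the event in \eqref{eq:joint}, choose $u_i$ with $|D^{ii}_{u_i}|_*=M_{ii}$. Since $M_{i*}^{\mathbf u}\le M_{i*}+O(n^{-1/2})$ and $M_{i*}\le\ell/2$, for large $n$ we have
\[
M_{i*}^{\mathbf u}\le\ell,\qquad|D_{u_i}^{ii}|_*^2>(M_{i*}^{\mathbf u})^2+2(\gamma-\delta)\qquad(i\le k).
\]
For fixed $\mathbf u$, the variables $D^{ii}_{u_i}$ are independent of one another and of $\mathcal F_{\mathbf u}$. Put
\[
\Gamma(y)=n\,\P\big(|D_1^{11}|_*^2>y^2+2(\gamma-\delta)\big)\quad\text{for }0\le y\le\ell,
\]
and $\Gamma(y)=0$ for $y>\ell$. By a union bound and H\"older's inequality, the probability in \eqref{eq:joint} is at most
\[
n^{-k}\sum_{\mathbf u}\E\prod_{i\le k}\Gamma(M_{i*}^{\mathbf u})\le\max_{\mathbf u}\E\,\Gamma(M_{1*}^{\mathbf u})^k.
\]
The last expectation depends only on the number of distinct entries of $\mathbf u$. By Lemma~\ref{lem:best}, \eqref{eq:cramer} and \eqref{eq:mills}, $\Gamma(M_{1*}^{\mathbf u})/\Lambda\to e^{(\alpha-\gamma+\delta)/\theta}$ in probability.

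To pass to expectations, note that $\Gamma(y)\le2m(y/\sqrt\theta)$. This is $O(\Lambda)$ for $y\ge t_N$. For $y\le t_N$, Mills' estimate and $1/\theta>1$ give
\[
\frac{\Gamma(y)}{\Lambda}\le C\,\frac{1+t_N}{1+y}\,e^{(t_N^2-y^2)/(2\theta)}\le C\Big(\frac{m(y)}{\log N}\Big)^{1/\theta}.
\]
The moment bound in Lemma~\ref{lem:best} thus gives uniform integrability of every power. Letting $\delta\downarrow0$ proves the upper bound in \eqref{eq:joint}.

\emph{Lower bound.} Let $\mathbf u$ have distinct entries, and let $j_i$ be the first minimizer of $M_{ij}^{\mathbf u}$ over $j>k$. Let $G_{\mathbf u}$ be the event that, for every $i\le k$,
\begin{enumerate}
\item[(a)] $(M_{ij_i}^{\mathbf u})^2\le t_N^2+\delta$ and $M_{ii}^{\mathbf u}\le t_N$;
\item[(b)] $|D_{u_i}^{ii}|_*>y_{\gamma+\delta}$;
\item[(c)] $|D_{u_l}^{ij_i}|\le t_N$ for all $l\le k$, and $|D_{u_l}^{ii}|\le t_N$ for all $l\le k$ with $l\ne i$.
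\end{enumerate}
On $G_{\mathbf u}$, for large $n$, we have $M_{i*}^2\le t_N^2+2\delta$, so $M_{ii}^2>M_{i*}^2+2\gamma$. Also, $u_i$ is the unique maximizer of $|D_u^{ii}|_*$. Hence the events $G_{\mathbf u}$ are disjoint. Their union lies in the event in \eqref{eq:joint}, apart from the negligible event that $M_{ii}>\ell/2$ for some $i\le k$.

Condition (a) is $\mathcal F_{\mathbf u}$-measurable. It has probability $1-o(1)$, by Lemma~\ref{lem:best} and because $m(t_N/\sqrt\theta)=O(\Lambda)\to0$. Condition (b) is independent of $\mathcal F_{\mathbf u}$, and it holds for all $i\le k$ with probability asymptotic to $(e^{(\alpha-\gamma-\delta)/\theta}\Lambda/n)^k$.

It remains to show that (c) has probability $1-o(1)$ given $\mathcal F_{\mathbf u}$ and (b). For $l\ne i$, all summands of $D^{ij_i}_{u_l}$ and $D^{ii}_{u_l}$ are independent of the conditioning, except the one on the edge $u_lu_i$. These sums are therefore tight, whereas $t_N\to\infty$. For $l=i$, the conditional failure probability is
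\begin{equation}\label{eq:ratio}
\P\big(|D_1^{12}|>t_N\ \big|\ |D_1^{11}|_*>y_{\gamma+\delta}\big).
\end{equation}
Put $\rho=(\tau^2-\kappa)/\nu^2$, so that $|\rho|<\theta$ by \eqref{eq:cond}. The noise matrices $(1-\zeta)X^{11}\pm\zeta X^{12}$ have variances $\theta-2\zeta(\theta\mp\rho)+O(\zeta^2)$. Fix a small $\zeta>0$ for which both lie in $(0,\theta']$, with $\theta'<\theta$. If $|D^{11}_1|$ and $|D^{12}_1|$ both exceed $t_N$, then the first row sum of one of these two matrices exceeds $t_N$ in absolute value. By \eqref{eq:cramer}, the probability \eqref{eq:ratio} is at most
\[
C\,\bPhi(t_N/\sqrt{\theta'})\big/\bPhi(y_{\gamma+\delta}/\sqrt\theta)=o(1).
\]
Summing over the $(1+o(1))n^k$ choices of $\mathbf u$ and letting $\delta\downarrow0$ completes the proof of \eqref{eq:joint}.

\emph{Conclusion.} Negligible probabilities are $o(\Lambda^k)$. So Lemma~\ref{lem:reduce} and \eqref{eq:joint}, with $\gamma$ approaching $\alpha$ from either side, give
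\[
\P(\text{none of }Q_1,\ldots,Q_k\text{ is recalled})\sim\Lambda^k.
\]
The case $k=1$ is part 1. If $N/N_n\to x\in(0,\infty)$, then $\log N\sim\alpha\ell/\theta$ and $N\Lambda\to x$. By exchangeability, the $k$th factorial moment of the number of errors tends to $x^k$. This proves the Poisson limit. The cases $x=0$ and $x=\infty$ follow because the event that all queries are recalled decreases with $N$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:iterate}}
\begin{proof}
Here $b>0$. Write $d_j=\|L_j-L(Q_1)\|_{\op}$, and let $J$ minimize $d_j$. The main task is to exclude near ties.

\emph{Step 1: regularity of the distances.} The matrix $L_j-L(Q_1)$ has rank at most $n-1$. Taking its trace gives $d_j\ge\frac2{n-1}\sum_{u<v}(W_{j,uv}-Q_{1,uv})$. Hoeffding's inequality yields $\P(d_j\le bn-y)\le e^{-cy^2}$ for $y>0$. Since $\log N=O(n)$, there is a constant $C_1$ such that all $d_j$ are at least $r_1=bn-C_1\sqrt n$ with probability $1-o(1)$.

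Let $F(r)=\P(d_2\le r\mid Q_1)$. The set $\{(W,r):\|L(W)-L(Q_1)\|_{\op}\le r\}$ is convex, and marginals of log-concave functions are log-concave \citep{prekopa}. Hence $g=-\log F$ is convex. It is also nonnegative and nonincreasing.

We bound $g$ at $r_0=bn-\ell\sqrt n$. Let $\P'$ be obtained by exponentially tilting each weight of $W_2$ so that its mean falls by $2\ell/\sqrt n$. The relative entropy of $\P'$ with respect to $\P$ is $H=\binom n2O(\ell^2/n)=O(n\ell^2)$. We have
\[
L_2-L(Q_1)=(b-2\ell/\sqrt n)(nI-\one\one^\top)+L(W_2-\E'W_2)-L(Q_1-\E Q_1).
\]
By Hoeffding's inequality and the net bound, the last two terms have norm $O(\sqrt{n\ell})$ with $\P'$-probability $1-o(1)$. So $\P'(d_2\le r_0\mid Q_1)\ge1/2$ for $Q_1$ in a set of probability $1-o(1)$. The entropy inequality $\P'(A)\log(1/\P(A))\le H+\log2$ gives $g(r_0)\le Cn\ell^2$ for such $Q_1$. By convexity, $g$ is then continuous on $(r_0,\infty)$, and it is Lipschitz on $[r_1,\infty)$ with constant $g(r_0)/(r_1-r_0)\le C\ell\sqrt n$.

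\emph{Step 2: one weight dominates.} Put $U_j=F(d_j)$. On the events of Step 1,
\[
\beta(d_j^2-d_J^2)\ge\beta_0bn(d_j-d_J)\ge K\log(U_j/U_J),\qquad K=c\sqrt n/\ell.
\]
Hence $1-w_J\le\sum_{j\ne J}(U_J/U_j)^K$.

Condition on $(W_1,Q_1)$, which fixes $U_1$. Since $F$ has no jump in $[r_1,\infty)$, we may couple $U_2,\ldots,U_N$ with independent uniform variables so that they agree whenever all $d_j\ge r_1$. Let $U_{(1)}<U_{(2)}<\cdots$ be the order statistics of these uniform variables. The density of $\log U_{(1)}$ is at most one. For $k\ge2$, the ratio $U_{(1)}/U_{(k)}$ has the Beta$(1,k-1)$ law. In particular, $U_{(1)}/U_{(2)}$ is uniform, and
\[
\E\sum_k(U_{(1)}/U_{(k)})^2\le\sum_{k\ge1}\frac2{k(k+1)}=2.
\]
Thus, with probability $1-o(1)$, we have $\log(U_j/U_J)\ge1/\ell$ for all $j\ne J$, and $\sum_j(U_J/U_j)^2\le\ell$. It follows that $1-w_J\le\ell e^{-(K-2)/\ell}$. Since $0\preceq L_j\preceq nI$ for all $j$,
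\[
\|\T(L(Q_1))-L_J\|_{\op}\le n(1-w_J)\le e^{-n^{1/4}}.
\]

\emph{Step 3: later updates.} This step follows \citet{shi}. For $i\ne j$, comparison with the Frobenius norm gives $\|L_i-L_j\|_{\op}^2\ge\frac2n\sum_{u<v}(W_{i,uv}-W_{j,uv})^2$. The right side has mean $2\sigma^2(n-1)$. By Hoeffding's inequality, it is at least $\sigma^2n$ for all pairs with probability at least $1-N^2e^{-cn^2}$. On that event, $\|L-L_J\|_{\op}\le\sigma\sqrt n/4$ implies $\|L-L_j\|_{\op}^2-\|L-L_J\|_{\op}^2\ge\sigma^2n/2$ for all $j\neq J$. For such $L$,
\[
\|\T(L)-L_J\|_{\op}\le nNe^{-\beta_0\sigma^2n/2}\le ne^{-\beta_0\sigma^2n/4}.
\]
Induction on the number of updates finishes the proof.
\end{proof}

\subsection{Proof of Proposition \ref{prop:base}}
\begin{proof}
Let $\widetilde W_j$ and $\widetilde Q$ be the centered versions of $W_j$ and $Q_1$. We index edges by $a,a'$, and write $a\sim a'$ if they share exactly one node. Up to a term that does not depend on $j$, the score $\langle L(Q_1),L_j\rangle_{\F}$ equals
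\[
2nq\mu\sum_a\widetilde W_{j,a}+4\sum_a\widetilde W_{j,a}\widetilde Q_a+\sum_a\sum_{a'\sim a}\widetilde W_{j,a}\widetilde Q_{a'}.
\]
After division by $\sqrt2q\mu\sigma n^2$, the first terms converge jointly to independent standard normal variables $Z_j$. The second term is $2q\sigma^2n^2\,1_{\{j=1\}}+O_{\P}(n)$. The third has mean zero and variance $O(n^3)$. The normalized scores therefore converge to $Z_j+(\sqrt2\sigma/\mu)1_{\{j=1\}}$. The limit has no ties and $\beta n^2\to\infty$, which gives the stated accuracy. That expression tends to zero as $N\to\infty$, and the accuracy is nonincreasing in $N$.

For the edgewise memory and $j\ne i$, the difference $\|Q_i-W_j\|_{\F}^2-\|Q_i-W_i\|_{\F}^2$ is a sum of $\binom n2$ independent bounded variables of mean $4\kappa>0$. By Hoeffding's inequality, it exceeds $\kappa n^2$ for all pairs with probability at least $1-N^2e^{-c'n^2}$. On that event, $1-w_i\le Ne^{-\beta_0\kappa n^2}$ for all $i$. Take $c<\min(c'/2,\beta_0\kappa)$.
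\end{proof}

\begin{thebibliography}{99}
\small
\bibitem[Bandeira(2018)]{bandeira} A.~S. Bandeira. Random Laplacian matrices and convex relaxations. \emph{Found. Comput. Math.}, 18, 2018.

\bibitem[Boppana and Spencer(1989)]{boppana} R.~Boppana and J.~Spencer. A useful elementary correlation inequality. \emph{J. Combin. Theory Ser. A}, 50, 1989.

\bibitem[Campbell et~al.(2025)]{clo1} A.~Campbell, K.~Luh, and S.~O'Rourke, with an appendix by S.~Arenas-Velilla and V.~P\'erez-Abreu. Extreme eigenvalues of Laplacian random matrices with Gaussian entries. \emph{Electron. J. Probab.}, 30, Paper 104, 2025.

\bibitem[Campbell et~al.(2026)]{clo2} A.~Campbell, K.~Luh, and S.~O'Rourke. Universality for the extreme eigenvalues of Laplacian random matrices. arXiv:2610.09076, 2026.

\bibitem[Demircigil et~al.(2017)]{demircigil} M.~Demircigil, J.~Heusel, M.~L\"owe, S.~Upgang, and F.~Vermet. On a model of associative memory with huge storage capacity. \emph{J. Stat. Phys.}, 168, 2017.

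\bibitem[Ding and Jiang(2010)]{ding} X.~Ding and T.~Jiang. Spectral distributions of adjacency and Laplacian matrices of random graphs. \emph{Ann. Appl. Probab.}, 20, 2010.

\bibitem[Finner(1992)]{finner} H.~Finner. A generalization of H\"older's inequality and some probability inequalities. \emph{Ann. Probab.}, 20, 1992.

\bibitem[Hazra et~al.(2023)]{hazra} R.~S. Hazra, F.~den Hollander, and M.~Markering. Large deviation principle for the norm of the Laplacian matrix of inhomogeneous Erd\H{o}s--R\'enyi random graphs. arXiv:2307.02324, 2023.

\bibitem[Hopfield(1982)]{hopfield} J.~J. Hopfield. Neural networks and physical systems with emergent collective computational abilities. \emph{Proc. Natl. Acad. Sci. USA}, 79, 1982.

\bibitem[Krotov and Hopfield(2016)]{krotov} D.~Krotov and J.~J. Hopfield. Dense associative memory for pattern recognition. In \emph{NeurIPS}, 2016.

\bibitem[Lin(1989)]{lin} L.~I-K. Lin. A concordance correlation coefficient to evaluate reproducibility. \emph{Biometrics}, 45, 1989.

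\bibitem[Lucibello and M\'ezard(2024)]{lucibello} C.~Lucibello and M.~M\'ezard. Exponential capacity of dense associative memories. \emph{Phys. Rev. Lett.}, 132, 2024.

\bibitem[McEliece et~al.(1987)]{mceliece} R.~J. McEliece, E.~C. Posner, E.~R. Rodemich, and S.~S. Venkatesh. The capacity of the Hopfield associative memory. \emph{IEEE Trans. Inform. Theory}, 33, 1987.

\bibitem[McKay et~al.(2002)]{mww} B.~D. McKay, I.~M. Wanless, and N.~C. Wormald. Asymptotic enumeration of graphs with a given upper bound on the maximum degree. \emph{Combin. Probab. Comput.}, 11, 2002.

\bibitem[Millidge et~al.(2022)]{millidge} B.~Millidge, T.~Salvatori, Y.~Song, T.~Lukasiewicz, and R.~Bogacz. Universal Hopfield networks: A general framework for single-shot associative memory models. In \emph{ICML}, 2022.

\bibitem[Petrov(1975)]{petrov} V.~V. Petrov. \emph{Sums of Independent Random Variables}. Springer, 1975.

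\bibitem[Pr\'ekopa(1973)]{prekopa} A.~Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)}, 34, 1973.

\bibitem[Ramsauer et~al.(2021)]{ramsauer} H.~Ramsauer et~al. Hopfield networks is all you need. In \emph{ICLR}, 2021.

\bibitem[Riordan and Selby(2000)]{riordan} O.~Riordan and A.~Selby. The maximum degree of a random graph. \emph{Combin. Probab. Comput.}, 9, 2000.

\bibitem[Shi(2026)]{shi} Z.~Shi. Graph memory: Spectral associative memory via Dirichlet energy. arXiv:2609.32365, 2026.

\bibitem[Vershynin(2018)]{vershynin} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\end{thebibliography}

\end{document}
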